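\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A-\arabic{assumption}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{Tr}
\newcommand{\asto}{\overset{\rm a.s.}{\longrightarrow}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\title[Limits on the signal power for Maronna's M-estimator]{Sharp worst-case limits on the signal power in the random matrix regime of Maronna's M-estimator}
\author{Claude}
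\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\hat C_N$ be Maronna's scatter estimator of $n$ observations $y_i=A_Ns_i+\sqrt{\tau_i}w_i\in\mathbb{C}^N$, made of a Gaussian signal and a white elliptical noise, with $n>N$ proportional to $N$. Kammoun and Alouini showed that $\hat C_N$ is close in spectral norm to an explicit weighted sample covariance matrix $\hat S_N$ when $B_N=A_NA_N^*$ is bounded. We determine how large $B_N$ may be. The weight function is a continuously differentiable member of their class, and the textures $\tau_i$ have a bounded average and do not accumulate at zero. For $\|B_N\|=o(N/\log N)$, we prove that the error is $O\big((1+\|B_N\|)^{3/2}\sqrt{\log N/N}\big)$. For $\|B_N\|$ between a large constant and $N^{1-\eta}$, we construct examples in which no sum $\sum_iF_i(y_i)$ of arbitrary matrix-valued functions of single observations does better. Hence $\|\hat C_N-\hat S_N\|$ vanishes for all models with $\|B_N\|\le L_N$ if and only if $L_N=o((N/\log N)^{1/3})$. For the relative error, in probability, the condition is $L_N=o(N)$. For i.i.d.\ textures with a regularly varying tail of index $\mu>1$, the critical growth exponent of $\|B_N\|$ for $\|\hat C_N-\hat S_N\|\to0$ is $\max\{\frac13,\frac{\mu-1}{2\mu}\}$.
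\end{abstract}

\maketitle

\section{Introduction}

Robust estimators of scatter replace the sample covariance matrix when the data are impulsive. The M-estimator of Maronna \cite{maronna} gives each observation a weight that depends on the whole sample, and this dependence is the main obstacle to its analysis when the dimension $N$ is comparable to the sample size $n$. Couillet, Pascal and Silverstein \cite{cps14,cps15} overcame it by showing that the weights can be frozen. Up to an error that vanishes in spectral norm, the estimator is then a sum of independent rank-one matrices. Similar equivalents were obtained for low-rank signals \cite{spiked} and for samples containing outliers \cite{outliers}. Kammoun and Alouini \cite{ka} treated a Gaussian signal of high rank in elliptical noise, with a signal covariance matrix $B_N$ of bounded norm.

Quantitative results came later. Zhang, Cheng and Singer \cite{zcs} gave the upper bound $\sqrt{\log N/N}$ for Tyler's estimator of Gaussian samples. Romanov, Kur and Nadler \cite{rkn}, who also repaired a step of that proof, established this rate for the weights of Maronna's estimator for large classes of identically distributed samples. Louart and Couillet \cite{lc} proved concentration inequalities for the resolvent of a regularized estimator, with textures of bounded average and a deterministic signal of rank one. None of these works covers a high-rank signal of growing power. Nor do we know of a published lower bound showing that a different sum of independent matrices could not do better.

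The role of the signal power is peculiar to the model of \cite{ka}. For elliptical samples, affine equivariance makes the weights independent of the scatter matrix. Here the covariance matrices $B_N+\tau_iI_N$ are not proportional, and no change of coordinates removes $B_N$. If the weights nevertheless fluctuated at the usual scale, the equivalent would remain valid up to $\|B_N\|\approx\sqrt{N/\log N}$.

We show that the true worst-case limit is $(N/\log N)^{1/3}$. It is reached when a signal of almost full rank meets a few noise impulses as strong as itself. Beyond this limit, every sum of functions of single observations fails to approximate the estimator, even if these functions are chosen with full knowledge of the model. Below it, the equivalent of \cite{ka} is valid, and the tail condition imposed there on the textures is not needed. We also find the limit for the relative error, and the critical exponent for i.i.d.\ textures with regularly varying tails.

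{\it Notations:} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $^*$ for the conjugate transpose and $\preceq$ for the order of Hermitian matrices. The letters $c,C$ denote positive constants that may change from line to line. They depend only on the parameters $u,c_\pm,m,\epsilon_0$ introduced below and on quantities declared to be fixed. We write $x\asymp y$ when $cy\le x\le Cy$, and likewise for matrices. The dimension $N$ is always larger than a constant.

\section{Assumptions and Main results}

The observations are
$$
y_i=A_Ns_i+\sqrt{\tau_i}\,w_i\in\mathbb{C}^N,\qquad i=1,\dots,n,
$$
where $A_N\in\mathbb{C}^{N\times K}$ and the textures $\tau_i\ge0$ are deterministic. Random textures independent of the $s_i$ and $w_i$ are handled by conditioning. We put $B_N=A_NA_N^*$ and $c_N=N/n$. The estimator $\hat C_N$ is the positive definite solution of
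\begin{equation}\label{eq:Z}
Z=\frac1n\sum_{i=1}^nu\Big(\frac1Ny_i^*Z^{-1}y_i\Big)y_iy_i^*.
\end{equation}
There is at most one solution (Lemma \ref{lem:unique}), and we set $\hat C_N=0$ if there is none.

\begin{assumption}\label{ass:regime}
$0<c_-\le c_N\le c_+<1$.
\end{assumption}

\begin{assumption}\label{ass:u}
The function $u:[0,\infty)\to(0,\infty)$ is non-increasing and continuously differentiable. The function $\phi(x)=xu(x)$ satisfies $\phi'>0$, and its limit $\phi_\infty$ at infinity satisfies $1<\phi_\infty<1/c_+$.
\end{assumption}

\begin{assumption}\label{ass:stat}
The vectors $s_1,w_1,\dots,s_n,w_n$ are independent, $s_i\sim\mathcal{CN}(0,I_K)$, and $w_i$ is uniform on the sphere of radius $\sqrt N$ of $\mathbb{C}^N$.
\end{assumption}

These three assumptions are in force throughout. Fix $m\in(0,1]$ and $\epsilon_0\in(0,1-\phi_\infty^{-1})$, and let $M=\max\{4\phi_\infty,\,2/(1-\epsilon_0-\phi_\infty^{-1})\}$. We call the model $(B_N,\tau_1,\dots,\tau_n)$ \emph{admissible} if it satisfies the next assumption.

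\begin{assumption}\label{ass:tau}
At most $\epsilon_0n$ textures are smaller than $m$, and
$$
\frac1n\sum_{i=1}^n\min(\tau_i,M+\|B_N\|)\le2.
$$
\end{assumption}

The last condition holds in particular if the average texture is at most $2$. The noise level is thus the unit in which $\|B_N\|$ and the errors are measured.

As in \cite{cps15,ka}, let $g(x)=x/(1-c_N\phi(x))$, $v=u\circ g^{-1}$ and $\psi(x)=xv(x)$. For an admissible model, the system
\begin{equation}\label{eq:delta}
\delta_i=\frac1N\tr\,(B_N+\tau_iI_N)T,\qquad T=\Big(\frac1n\sum_{j=1}^n\frac{v(\delta_j)(B_N+\tau_jI_N)}{1+c_N\psi(\delta_j)}\Big)^{-1},
\end{equation}
has a unique non-negative solution (Lemma \ref{lem:delta}). For $a\in\mathbb{R}^n$, write $S(a)=\frac1n\sum_ia_iy_iy_i^*$. The equivalent of Kammoun and Alouini is
$$
\hat S_N=S(\omega),\qquad\omega_i=v(\delta_i).
$$
We measure its accuracy by means of
$$
\Lambda_N=\Big(\frac1N\tr\,(I_N+B_N)^{-1}\Big)^{-1},\qquad H_N=\min\Big(\Lambda_N,\,1+\max_i\tau_i\Big).
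$$
Note that $1\le H_N\le\Lambda_N\le1+\|B_N\|$.

\begin{theorem}[Upper bound]\label{th:upper}
There are constants $c_0,C$ such that the following holds for every admissible model. Let $\max\{1,\log(eN/H_N)\}\le t\le c_0N/H_N$ and $\eps=\sqrt{H_Nt/N}$. With probability at least $1-Ce^{-t}$, equation \eqref{eq:Z} has a solution, and
$$
(1-C\eps)\hat S_N\preceq\hat C_N\preceq(1+C\eps)\hat S_N,\qquad\|\hat C_N-\hat S_N\|\le C(1+\|B_N\|)\,\eps.
$$
\end{theorem}

Call a random matrix \emph{additive} if it has the form $F=\sum_{i=1}^nF_i(y_i)$, where the $F_i:\mathbb{C}^N\to\mathbb{C}^{N\times N}$ are measurable. The $F_i$ may depend on $u$, on $B_N$ and on all the textures. Thus $\hat S_N$ is additive, and so is any sample covariance matrix in which the weight of $y_i$ is a function of $y_i$. Our main result is that, in the worst case, no additive matrix improves on $\hat S_N$ by more than a constant factor.

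\begin{theorem}[Lower bound]\label{th:lower}
Fix $\eta\in(0,1)$. There are constants $c,h_0$ with the following property. If $h_0\le h\le\ell$ and $h\le N^{1-\eta}$, there is an admissible model with $\|B_N\|=\ell$, whose textures lie in $[1,h]$ and have average at most $2$, such that every additive matrix $F$ satisfies
$$
\PP\bigg[\|\hat C_N-F\|\ge c\,\ell\sqrt{\frac{h\log N}{N}}\,\bigg]\ge1-N^{-2}.
$$
\end{theorem}

This matches Theorem \ref{th:upper} with $t=2\log N$, jointly in $\ell$, $h$ and $N$. When the signal power is of order $N$, a single impulse prevents even the relative error from vanishing.

\begin{theorem}[A single impulse]\label{th:impulse}
Fix $\lambda\in(0,1]$. Let $B_N=\lambda N\,\Pi$, where $\Pi$ is an orthogonal projection of rank $N-1$, and let $\tau_1=\lambda N$, $\tau_2=\dots=\tau_n=1$. This model is admissible, and every deterministic $a\in\mathbb{R}^n$ satisfies
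$$
\PP\big[\|\hat C_N-S(a)\|\ge c\,\|S(a)\|\big]\ge c.
$$
\end{theorem}

\begin{corollary}\label{cor:main}
Let $L_N\ge0$, and consider all sequences of admissible models with $\|B_N\|\le L_N$.
\begin{enumerate}[i)]
\item $\|\hat C_N-\hat S_N\|\asto0$ for all of them if and only if $L_N=o\big((N/\log N)^{1/3}\big)$. If this condition fails, then for one of them no additive matrices $F^{(N)}$ satisfy $\|\hat C_N-F^{(N)}\|\to0$ in probability.
\item $\|\hat C_N-\hat S_N\|/\|\hat S_N\|\to0$ in probability for all of them if and only if $L_N=o(N)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Since $H_N\le1+L_N$, sufficiency follows from Theorem \ref{th:upper}. For i), take $t=2\log N$ and apply the Borel--Cantelli lemma. For ii), take $t=\log(eN/H_N)$, so that $t\to\infty$ and $\eps\to0$.

If the condition in i) fails, then $L_N\ge\lambda(N/\log N)^{1/3}$ along a subsequence, for some $\lambda\in(0,1]$. Theorem \ref{th:lower} with $\eta=1/2$ and $h=\ell=\lambda(N/\log N)^{1/3}$ bounds the error from below by a constant. If the condition in ii) fails, then $L_N\ge\lambda N$ along a subsequence, and Theorem \ref{th:impulse} applies with $a=\omega$.
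\end{proof}

The cube root also appears for ordinary heavy-tailed noise.

\begin{theorem}[I.i.d.\ textures]\label{th:iid}
Let $\tau_1,\tau_2,\dots$ be positive i.i.d.\ variables with mean one, independent of the $s_i$ and $w_i$. Suppose that $\PP[\tau_1>x]$ is regularly varying with index $-\mu$, where $\mu>1$, and put
$$
\theta_*=\max\Big\{\frac13,\frac{\mu-1}{2\mu}\Big\}.
$$
\begin{enumerate}[i)]
\item If $0\le\theta<\theta_*$ and $\|B_N\|\le N^\theta$, then $\|\hat C_N-\hat S_N\|\asto0$.
\item If $\theta>\theta_*$, there are deterministic $B_N$ with $\|B_N\|=N^\theta$ such that $\|\hat C_N-S(a)\|\asto\infty$ for any weights $a$ that are functions of the textures. In particular, $\|\hat C_N-\hat S_N\|\asto\infty$.
\end{enumerate}
\end{theorem}

Unlike Theorem \ref{th:lower}, the lower bounds in Theorems \ref{th:impulse} and \ref{th:iid} are not claimed for all additive matrices.

\begin{remark}
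In \cite{ka}, $\|B_N\|$ is bounded, and the empirical law of the textures converges weakly to a law of mean one with mass less than $1-\phi_\infty^{-1}$ near zero. Such models are admissible for large $N$, with suitable $m$ and $\epsilon_0$. Theorem \ref{th:upper} therefore gives the convergence proved there, at the rate $\sqrt{\log N/N}$. It uses neither the tail condition \cite[Assumption A-5]{ka} nor a lower bound on $\frac1N\tr B_N$. Our one additional requirement is that $u$ be continuously differentiable at the origin too.
\end{remark}

\begin{remark}
If $K\le(1-\kappa)N$ for a fixed $\kappa>0$, then $\Lambda_N\le1/\kappa$. In this case, and also for bounded textures, $H_N$ is bounded. The relative error of an admissible model is then $O(\sqrt{\log N/N})$ at any signal power. The cube root thus requires both an almost full rank and impulsive noise.
\end{remark}

\section{Numerical example}

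For Student noise with $\nu>2$ degrees of freedom, $\tau_i$ is distributed as $(\nu-2)/\chi^2_\nu$, so that $\mu=\nu/2$. Theorem \ref{th:iid} gives $\theta_*=\max\{\frac13,\frac12-\frac1\nu\}$, with the following exact values.
$$
\begin{array}{c|cccc}
\nu&2<\nu\le6&8&10&20\\\hline
\theta_*&1/3&3/8&2/5&9/20
\end{array}
$$
At the level of exponents, Student noise with at most six degrees of freedom is therefore as unfavourable as any admissible noise.

\section{Proofs}

\subsection{Heuristic Analysis}

This subsection explains the exponents and is not used in the proofs. Take $B_N=\ell\Pi$, where $\Pi$ is a projection with a kernel of dimension $d=N/h$ and $1\ll h\le\ell$. If most textures are of order one, then $\hat C_N$ is comparable to $I_N+B_N$. The weight of $y_i$ is then governed by a quadratic form of the size of
$$
\frac1Ny_i^*(I_N+B_N)^{-1}y_i=\frac{\|\Pi y_i\|^2}{N(1+\ell)}+\frac{\tau_i}{N}\|(I_N-\Pi)w_i\|^2.
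$$
For an impulse with $\tau_i\approx h$, both terms are of order one. The second involves only $d$ coordinates, and so fluctuates at the scale $d^{-1/2}$. The largest fluctuation among polynomially many impulses is of order $\sqrt{\log N/d}$, and it multiplies a matrix $\frac1ny_iy_i^*$ of norm about $\ell$. This gives the error $\ell\sqrt{h\log N/N}$, which is largest for $h=\ell$.

One could hope to correct this error with a weight depending on $y_i$. However, the constraint on the average texture leaves room for about $d$ impulses, and these supply a fixed share of $\hat C_N$ on the kernel of $\Pi$. The matrix of the quadratic form is then itself random at first order. A fixed share of the fluctuation comes from interactions between impulses, which an additive matrix cannot reproduce.

\subsection{Rigorous Proofs}

We drop the index $N$ from $A_N,B_N,\Lambda_N,H_N$. A statement holds \emph{with high probability} (w.h.p.) if its probability of failure is at most any prescribed negative power of $N$, the constants being allowed to depend on that power. Polynomially many such statements can be combined.

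The reformulation through $v$ comes from \cite{cps15,ka}, and the use of monotonicity goes back to Yates \cite{yates}. Proposition \ref{prop:residual} is a quantitative form, for unbounded covariance matrices, of the resolvent method of \cite{sb95,wagner}. Proposition \ref{prop:decouple} follows the leave-one-out idea used for robust regression in \cite{ek13}.

\subsubsection{Preliminary Results}

Let $\cG=\{i:m\le\tau_i\le M\}$. In an admissible model, at most $2n/M$ textures exceed $M$, so that
\begin{equation}\label{eq:G}
|\cG|\ge(1-\epsilon_0-2/M)\,n\ge n/\phi_\infty\ge(1+c)N.
\end{equation}

\medskip\noindent{\bf The function $v$ and the deterministic weights.} Put $f=v/(1+c_N\psi)$.

\begin{lemma}\label{lem:v}
The following hold uniformly in $c_N\in[c_-,c_+]$.
\begin{enumerate}[i)]
\item The functions $v$ and $f$ are non-increasing, while $\psi$ and $xf(x)=\phi(g^{-1}(x))$ are strictly increasing. Moreover $g^{-1}(x)\asymp x$, $f\le v\le u(0)$ and $f(x)\asymp v(x)\asymp1/(1+x)$.
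\item $0\le-v'(x)/v(x)\le\min\{1/x,\,C/(1+x)\}$. For each $X>0$ there is $\kappa\in(0,\frac12)$ such that $-xv'(x)/v(x)\le1-2\kappa$ on $[0,X]$.
\item For each $X>0$ there is $\kappa>0$ such that $v'\le-\kappa$ on some closed interval $J\subset[X,1/\kappa]$ of length at least $\kappa$. The interval may depend on $c_N$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $1-c_+\phi_\infty\le1-c_N\phi\le1$, and
$$
g'=\frac{1-c_N\phi+c_Nx\phi'}{(1-c_N\phi)^2}\ge1,\qquad\psi\circ g=\frac{\phi}{1-c_N\phi},\qquad f\circ g=(1-c_N\phi)u.
$$
Since $u(x)\asymp1/(1+x)$, item i) follows. On compact sets, $g'$ and $|v'|$ are bounded and $\psi'$ is bounded away from zero. Together with $-xv'/v=1-\psi'/v$, this gives ii). Finally, $u$ is positive and tends to zero, so $u'<0$ on some interval $[x_0,x_1]$ with $X\le x_0<x_1$. Take $J=g([x_0,x_1])$.
\end{proof}

\begin{lemma}\label{lem:delta}
For an admissible model, \eqref{eq:delta} has a unique non-negative solution. It satisfies $T=(\alpha B+\beta I_N)^{-1}$ and $\delta_i=\chi+\tau_i\gamma$, with $\alpha\asymp\beta\asymp1$, $0\le\chi\le C$ and $\gamma\asymp1/\Lambda$.
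\end{lemma}

\begin{proof}
Given $\alpha,\beta>0$, define $T=(\alpha B+\beta I_N)^{-1}$, $\chi=\frac1N\tr BT$, $\gamma=\frac1N\tr T$, $\delta_i=\chi+\tau_i\gamma$, and
$$
\alpha'=\frac1n\sum_if(\delta_i),\qquad\beta'=\frac1n\sum_i\tau_if(\delta_i).
$$
The solutions of \eqref{eq:delta} correspond to the fixed points of $(\alpha,\beta)\mapsto(\alpha',\beta')$. This map is bounded and continuous. For $\zeta\in(0,1)$, Brouwer's theorem therefore gives a point with $(\alpha,\beta)=(\alpha'+\zeta,\beta'+\zeta)$. At this point,
$$
(1-\epsilon_0)\,\phi\big(g^{-1}(\chi+m\gamma)\big)\le\frac1n\sum_i\delta_if(\delta_i)=\alpha'\chi+\beta'\gamma\le\alpha\chi+\beta\gamma=1.
$$
As $(1-\epsilon_0)\phi_\infty>1$, we get $\chi+m\gamma\le C$. Hence $\delta_i\le C$ on $\cG$, and $\alpha,\beta\ge c$. A limit point as $\zeta\to0$ is a fixed point with the same bounds.

Suppose that two fixed points satisfy $\rho=\max(\alpha_1/\alpha_2,\beta_1/\beta_2)>1$. Then $\delta_i^{(1)}\ge\delta_i^{(2)}/\rho$, so $f(\delta_i^{(1)})<\rho f(\delta_i^{(2)})$ for all $i$. This gives $\alpha_1<\rho\alpha_2$ and $\beta_1<\rho\beta_2$, a contradiction. Uniqueness follows by symmetry.

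Clearly $\alpha\le u(0)$. To bound $\beta$, let $L=M+\|B\|$. The indices with $\tau_i\le L$ contribute at most $2u(0)$. There are at most $2n/L$ others, and each satisfies $\tau_if(\delta_i)\le\phi_\infty/\gamma\le\phi_\infty(\alpha L+\beta)$. Since $L\ge4\phi_\infty$,
$$
\beta\le2u(0)+2\phi_\infty u(0)+\beta/2.
$$
Thus $\beta\le C$, and $\gamma\asymp1/\Lambda$ follows.
\end{proof}

We will work with the normalized observations and their covariance matrices,
$$
x_i=\sqrt{\omega_i}\,T^{1/2}y_i,\qquad\Omega_i=\EE x_ix_i^*=\omega_i(B+\tau_iI_N)T.
$$
Let $h_i=\min(1+\tau_i,\Lambda)\le H$ and $e_i=\frac1n\tr\Omega_i=c_N\psi(\delta_i)$. The two lemmas give $\omega_i\asymp(1+\tau_i/\Lambda)^{-1}$, hence $\omega_i(1+\tau_i)\le Ch_i$. Using also \eqref{eq:delta} and Assumption \ref{ass:tau}, we obtain
\begin{equation}\label{eq:Omega}
\begin{gathered}
\|\Omega_i\|\le Ch_i,\qquad e_i\le C,\qquad\frac1n\sum_ih_i\le3,\\
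\frac1n\sum_i\frac{\Omega_i}{1+e_i}=I_N,\qquad\Omega_i\succeq cI_N\quad(i\in\cG).
\end{gathered}
\end{equation}

\medskip\noindent{\bf Fixed points and their stability.} For $\cE\subset\{1,\dots,n\}$, non-negative weights $a$ and any $j\le n$, put
$$
S_\cE(a)=\frac1n\sum_{i\in\cE}a_iy_iy_i^*,\qquad q_j^\cE(a)=\frac1Ny_j^*S_{\cE\setminus j}(a)^{-1}y_j,\qquad W_\cE=\frac1n\sum_{i\in\cE}x_ix_i^*.
$$
Thus $W_\cE=T^{1/2}S_\cE(\omega)T^{1/2}$. We omit $\cE$ when it contains all indices. We call $a$ a \emph{fixed point on $\cE$} if, for all $j\in\cE$, the inverse above exists and $a_j=v(q_j^\cE(a))$.

\begin{lemma}\label{lem:unique}
Equation \eqref{eq:Z}, with the sum restricted to $\cE$, has at most one positive definite solution. There is at most one fixed point $a$ on $\cE$, and if it exists, $S_\cE(a)$ is that solution.
\end{lemma}

\begin{proof}
Let $Z_1,Z_2$ be solutions, and let $\rho$ be the least number with $Z_1\preceq\rho Z_2$. If $\rho>1$, then $u(x/\rho)<\rho u(x)$ for all $x\ge0$. Each weight of $Z_1$ is then strictly less than $\rho$ times the corresponding weight of $Z_2$. So $Z_1\prec\rho Z_2$, a contradiction. By symmetry, $Z_1=Z_2$.

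If $a$ is a fixed point and $q_j=q_j^\cE(a)$, the Sherman--Morrison formula gives $\frac1Ny_j^*S_\cE(a)^{-1}y_j=q_j/(1+c_N\psi(q_j))=g^{-1}(q_j)$. Hence $a_j=u(\frac1Ny_j^*S_\cE(a)^{-1}y_j)$, which proves the remaining claims.
\end{proof}

We denote by $\hat\omega$ the fixed point on $\{1,\dots,n\}$, so that $\hat C_N=S(\hat\omega)$ when it exists. The next lemma takes the place of the tail condition of \cite{cps15,ka}. It asks for a strict contraction only on $\cG$, and lets these indices stabilize all the others.

\begin{lemma}\label{lem:stable}
For every $C_1\ge1$ there is $\kappa'>0$ with the following property. Let $a$ be positive weights and $0<\vartheta\le\kappa'$. Suppose that $q_j^\cE(a)\le C_1$ for $j\in\cG\cap\cE$, and that for all $j\in\cE$
$$
0\prec S_{\cE\setminus j}(a)\preceq C_1S_{(\cG\cap\cE)\setminus j}(a),\qquad\big|\log v(q_j^\cE(a))-\log a_j\big|\le\vartheta.
$$
Then there is a fixed point $\hat a$ on $\cE$ with $\max_j|\log(\hat a_j/a_j)|\le\vartheta/\kappa'$.
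\end{lemma}

\begin{proof}
Take $\kappa$ from Lemma \ref{lem:v}-ii) with $X=eC_1$. Put $\kappa'=\kappa/(2C_1)$ and $\sigma=\vartheta/\kappa'\le1$. Let $\sigma_j=(1-\kappa)\sigma$ for $j\in\cG$ and $\sigma_j=\sigma$ otherwise. Consider the box of weights $b$ with $|\log(b_j/a_j)|\le\sigma_j$ for all $j\in\cE$. Writing $S=S_{\cE\setminus j}(a)$ and $S'=S_{(\cG\cap\cE)\setminus j}(a)\succeq S/C_1$, we have on this box
\begin{align*}
S_{\cE\setminus j}(b)&\preceq e^{\sigma}\big(S-(1-e^{-\kappa\sigma})S'\big)\preceq e^{(1-\kappa')\sigma}S,\\
S_{\cE\setminus j}(b)&\succeq e^{-\sigma}\big(S+(e^{\kappa\sigma}-1)S'\big)\succeq e^{-(1-\kappa')\sigma}S.
\end{align*}
So $q_j^\cE(b)$ and $q_j^\cE(a)$ differ by a factor of at most $e^{(1-\kappa')\sigma}$. By Lemma \ref{lem:v}-ii), $|\log v(q_j^\cE(b))-\log v(q_j^\cE(a))|$ is at most $(1-\kappa')\sigma$ for all $j$, and at most $(1-2\kappa)\sigma$ for $j\in\cG$. Adding $\vartheta=\kappa'\sigma$, we see that the continuous map $b\mapsto(v(q_j^\cE(b)))_{j\in\cE}$ sends the box into itself. Brouwer's theorem concludes the proof.
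\end{proof}

\medskip\noindent{\bf Control of the quadratic forms.} We now show that $\omega$ is almost a fixed point.

\begin{proposition}\label{prop:residual}
In the setting of Theorem \ref{th:upper}, with probability at least $1-Ce^{-t}$, all $j\le n$ satisfy
$$
|q_j(\omega)-\delta_j|\le C\eps(1+\delta_j),\qquad|\log v(q_j(\omega))-\log\omega_j|\le C\eps.
$$
\end{proposition}

\begin{proof}
Let $Q=W^{-1}$, $Q_j=(W-\frac1nx_jx_j^*)^{-1}$ and $\xi_j=\frac1nx_j^*Q_jx_j$. We argue on the event of Lemma \ref{lem:spectrum} with $\cI=\emptyset$. On it, $\|Q\|\le\|Q_j\|\le C_*$ for a constant $C_*$, and $\xi_j=c_N\omega_jq_j(\omega)\le C$. Also, $Q_j-Q$ has rank at most one and norm at most $C_*$. When computing probabilities, we replace $Q_j$ by $0$ if it is undefined or has norm larger than $C_*$. This changes nothing on our event, and makes $Q_j$ bounded and independent of $x_j$.

\emph{Step 1.} By \eqref{eq:Omega}, $\Omega_j^{1/2}Q_j\Omega_j^{1/2}$ has norm at most $Ch_j$ and squared Frobenius norm at most $Ch_jN$. Apply Lemma \ref{lem:hw} at the level $t_j=t+\log(N/h_j)$. We have $\sum_je^{-t_j}\le Ce^{-t}$ by \eqref{eq:Omega}. We also have $h_jt_j\le2Ht$, because $x\log(eN/x)$ increases on $(0,N]$. Replacing $Q_j$ by $Q$ in the trace costs at most $CH/N$. Hence, outside an event of probability $Ce^{-t}$,
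\begin{equation}\label{eq:step1}
\max_j\Big|\xi_j-\frac1n\tr\Omega_jQ\Big|\le C\eps.
\end{equation}

\emph{Step 2.} Define
$$
\Theta=\frac1n\sum_j\frac{\Omega_j}{1+\xi_j}=(\hat\alpha B+\hat\beta I_N)T,\qquad(\hat\alpha,\hat\beta)=\frac1n\sum_j\frac{\omega_j}{1+\xi_j}\,(1,\tau_j).
$$
Since $\omega_j/(1+\xi_j)\asymp f(\delta_j)$, we have $\hat\alpha\asymp\hat\beta\asymp1$. So $\hat\rho=\hat\beta/\hat\alpha$ lies in a fixed interval $[\rho_-,\rho_+]\subset(0,\infty)$. For $\rho$ in this interval, let
$$
D_1(\rho)=B(B+\rho I_N)^{-1},\qquad D_2(\rho)=H(B+\rho I_N)^{-1}.
$$
Because $H\le\Lambda$, these matrices and their derivatives in $\rho$ all satisfy $\|D\|\le CH$ and $\|D\|_F^2\le CHN$. For such a deterministic $D$, Lemma \ref{lem:hw} shows that $\Delta_j(D)=x_j^*DQ_jx_j-\tr DQ_j\Omega_j$ obeys
$$
\|\Delta_j(D)\|_{L^t}\le Ch_j\big(\sqrt{tHN}+tH\big)\le Ch_jN\eps.
$$
The same bound holds for the supremum over $\rho$, since for $k=1,2$
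$$
\sup_\rho|\Delta_j(D_k(\rho))|\le|\Delta_j(D_k(\rho_-))|+\int_{\rho_-}^{\rho_+}|\Delta_j(D_k'(\rho))|\,d\rho.
$$
We use $\sum_jh_j\le3n$ and the inequalities of Minkowski and Markov. Outside an event of probability $e^{-t}$, they give
\begin{equation}\label{eq:sup}
\frac1{n^2}\sum_j\sum_{k=1,2}\sup_\rho|\Delta_j(D_k(\rho))|\le C\eps.
\end{equation}
Now fix $i$ and take
$$
D=\Theta^{-1}\Omega_i=\frac{\omega_i}{\hat\alpha}D_1(\hat\rho)+\frac{\omega_i\tau_i}{\hat\alpha H}D_2(\hat\rho).
$$
Both coefficients are bounded. From $QW=I_N$ and $Qx_j=Q_jx_j/(1+\xi_j)$, we get
$$
\frac1n\tr D=\frac1{n^2}\sum_j\frac{x_j^*DQ_jx_j}{1+\xi_j}=\frac1n\tr DQ\Theta+\frac1{n^2}\sum_j\frac{\Delta_j(D)+\tr D(Q_j-Q)\Omega_j}{1+\xi_j}.
$$
Here $\tr DQ\Theta=\tr\Omega_iQ$ and $|\tr D(Q_j-Q)\Omega_j|\le CHh_j$. With \eqref{eq:step1} and \eqref{eq:sup}, this yields
\begin{equation}\label{eq:selfcons}
\max_i\Big|\xi_i-\frac1n\tr\Omega_i\Theta^{-1}\Big|\le C\eps.
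\end{equation}

\emph{Step 3.} Let $r=\max_j(1+\xi_j)/(1+e_j)$ be attained at $i$. By \eqref{eq:Omega}, $\Theta\succeq I_N/r$. So \eqref{eq:selfcons} gives $r(1+e_i)=1+\xi_i\le1+re_i+C\eps$, that is, $r\le1+C\eps$. In the same way, the minimum of these ratios is at least $1-C\eps$. Thus $|\xi_j-e_j|\le C\eps$ for all $j$. Dividing by $c_N\omega_j\asymp1/(1+\delta_j)$ proves the first claim. For $c_0$ small, the second follows from $|v'/v|\le C/(1+x)$.
\end{proof}

For the lower bounds, we need a description of a few weights with an error much smaller than $\eps$. Given a set $\cI$ of indices, let $\omega^\circ$ be the fixed point on $\cI^c$ if it exists and satisfies $\omega_j/2\le\omega_j^\circ\le2\omega_j$ for all $j\notin\cI$. Otherwise, let $\omega^\circ=\omega$. In both cases, $\omega^\circ$ is a function of $(y_j)_{j\notin\cI}$. For $i\in\cI$, put $q_i^\circ=q_i^{\cI^c}(\omega^\circ)$.

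\begin{proposition}\label{prop:decouple}
Fix $\eta\in(0,1)$ and $C_0>0$. Consider an admissible model with $H\le N^{1-\eta}$, and let $\eps=\sqrt{H\log N/N}$. Let $\cI$ be a deterministic set of $k$ indices, with $1\le k\le N^{\eta/4}$ and $\delta_i\le C_0$ on $\cI$. Then w.h.p.\ $\omega^\circ$ is a fixed point on $\cI^c$, $\hat\omega$ exists, and
$$
\max_{j\notin\cI}\Big|\frac{\omega_j^\circ}{\omega_j}-1\Big|\le C\eps,\qquad\max_{i\in\cI}|q_i^\circ-\delta_i|\le C\eps,\qquad\max_{i\in\cI}|\hat\omega_i-v(q_i^\circ)|\le Ck\eps^2.
$$
\end{proposition}

\begin{proof}
Note that $k\eps\to0$. Let $(a_j)_{j\notin\cI}$ be either $\omega$ or $\omega^\circ$. We claim that w.h.p., for every choice of $a_i\in[0,u(0)]$, $i\in\cI$, and every $j\le n$,
\begin{equation}\label{eq:insert}
(1-Ck\eps^2)\,q_j^{\cI^c}(a)\le q_j(a)\le q_j^{\cI^c}(a).
\end{equation}
Indeed, let $V=T^{1/2}S_{\cI^c\setminus j}(a)T^{1/2}$ and $U=\frac1n\sum_{i\in\cI\setminus j}(a_i/\omega_i)x_ix_i^*$. We have $a_i/\omega_i\le C$ on $\cI$, and w.h.p.\ $V\succeq cI_N$ by Lemma \ref{lem:spectrum}. For $i\in\cI\setminus j$, the vector $V^{-1}x_j$ is independent of $x_i$. By Lemma \ref{lem:hw}, w.h.p.\ $|x_i^*V^{-1}x_j|^2\le CH\log N\,\|V^{-1}x_j\|^2$. Therefore
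$$
0\le x_j^*V^{-1}x_j-x_j^*(V+U)^{-1}x_j\le x_j^*V^{-1}UV^{-1}x_j\le Ck\eps^2\,x_j^*V^{-1}x_j,
$$
which is \eqref{eq:insert}.

We now apply Lemma \ref{lem:stable} twice. Each time $a_j\asymp\omega_j$ for all $j$, so its matrix hypothesis follows from Lemma \ref{lem:spectrum}.

First take $\cE=\cI^c$ and $a=\omega$. Use \eqref{eq:insert} and Proposition \ref{prop:residual}, with $t$ a multiple of $\log N$. They give $|q_j^{\cI^c}(\omega)-\delta_j|\le C\eps(1+\delta_j)$ for all $j$, so the other hypotheses hold with $\vartheta=C\eps$. The resulting fixed point is $\omega^\circ$, and the first estimate follows. That estimate implies $|q_j^{\cI^c}(\omega^\circ)-\delta_j|\le C\eps(1+\delta_j)$ for all $j$, which contains the second.

Next take $\cE=\{1,\dots,n\}$ and $a_j=v(q_j^{\cI^c}(\omega^\circ))$ for all $j$. These weights agree with $\omega^\circ$ outside $\cI$. By \eqref{eq:insert}, $q_j(a)\le C$ on $\cG$. By \eqref{eq:insert} and $|xv'/v|\le1$, we may take $\vartheta=Ck\eps^2$. This gives the third estimate.
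\end{proof}

\subsubsection{Proof of the Main Theorems}

\begin{proof}[{\bf Proof of Theorem \ref{th:upper}: The Upper Bound}]
By Lemma \ref{lem:spectrum} and Proposition \ref{prop:residual}, with probability at least $1-Ce^{-t}$, Lemma \ref{lem:stable} applies to $\cE=\{1,\dots,n\}$ and $a=\omega$ with $\vartheta=C\eps$. Here we take $c_0$ small enough. Thus $\hat\omega$ exists and $\max_j|\hat\omega_j/\omega_j-1|\le C\eps$, which gives the first claim. The second follows from $\hat S_N=T^{-1/2}WT^{-1/2}\preceq C(I_N+B)$.
\end{proof}

Theorems \ref{th:lower} and \ref{th:iid} rest on the following statement.

\begin{proposition}\label{prop:lower}
There is a constant integer $p\ge2$ such that, for every fixed $\eta\in(0,1)$, there are $c_1,c_2>0$ with the following property. Consider an admissible model with $B=\ell\Pi$, where $\Pi$ is an orthogonal projection of rank $N-d$, $N^\eta\le d\le c_1N$ and $\ell\ge N/d$. Suppose that each of the cells
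\begin{equation}\label{eq:cells}
\Big(\frac jp\,\frac Nd,\ \frac{j+1}p\,\frac Nd\Big],\qquad1\le j<p^2,
\end{equation}
contains at least $k_*$ textures. Then
$$
\PP\Big[\|\hat C_N-F\|\ge c_2\,\ell\sqrt{\log N/d}\,\Big]\ge1-N^{-2}
$$
in each of the following cases:
\begin{enumerate}[i)]
\item $k_*\ge N^\eta$, and $F=S(a)$ with $a\in\mathbb{R}^n$ deterministic;
\item $k_*\ge\eta d$, and $F$ is additive.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $P=I_N-\Pi$ and $\bar\eps=\sqrt{\log N/d}$. We have $d/N\le1/\Lambda\le2d/N$. Hence $\gamma\asymp d/N$, $H\le N/d\le N^{1-\eta}$ and $\sqrt{H\log N/N}\le\bar\eps$. The constant $c_1\le1/2$ is chosen last.

\emph{Step 1: the sensitive observations.} Take $J$ from Lemma \ref{lem:v}-iii), with $X$ exceeding by one the upper bound on $\chi$ in Lemma \ref{lem:delta}. The numbers $\tau$ for which $\chi+\tau\gamma$ lies in the middle third of $J$ form an interval of length at least $cN/d$ inside $[cN/d,CN/d]$. For a large constant $p$, this interval contains a cell \eqref{eq:cells}. Call $i$ \emph{active} if $\tau_i$ lies in that cell. For active $i$, we have $\delta_i\le C$, $\omega_i\asymp1$ and $\|\Omega_i\|\le CN/d$. Moreover, $\Omega_i$ acts on the range of $P$ as the scalar $\omega_i\tau_i/\beta\asymp N/d$. If $c_1$ is small, no active index belongs to $\cG$.

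Fix a set $\cI$ of $k=\lfloor N^{\eta/4}\rfloor$ active indices, and let $Q^\circ=(T^{1/2}S_{\cI^c}(\omega^\circ)T^{1/2})^{-1}$. This matrix is independent of $(y_i)_{i\in\cI}$. By Proposition \ref{prop:decouple} and Lemma \ref{lem:spectrum}, w.h.p.
\begin{equation}\label{eq:Qcirc}
Q^\circ\asymp I_N,\qquad\|Q^\circ-W_{\cI^c}^{-1}\|\le C\bar\eps,
\end{equation}
and, uniformly in $i\in\cI$,
\begin{equation}\label{eq:weights}
q_i^\circ=\frac1{c_N\omega_i}\,\frac1nx_i^*Q^\circ x_i\in J,\qquad\hat\omega_i=v(q_i^\circ)+o(\bar\eps).
\end{equation}

\emph{Step 2: large fluctuations.} Let $D$ be a Hermitian matrix independent of $(y_i)_{i\in\cI}$, and suppose that w.h.p.\ $\|D\|\le C$ and $\|PDP\|_F^2\ge cd$. We claim that for any real numbers $b_i$, w.h.p.
\begin{equation}\label{eq:anti}
\max_{i\in\cI}\Big|\frac1nx_i^*Dx_i-b_i\Big|\ge c\bar\eps.
\end{equation}
Condition on $D$. Write $w_i=\sqrt N\tilde w_i/\|\tilde w_i\|$ with $\tilde w_i\sim\mathcal{CN}(0,I_N)$. Let $\tilde x_i\sim\mathcal{CN}(0,\Omega_i)$ be obtained from $x_i$ by replacing $w_i$ with $\tilde w_i$. W.h.p., $|\sqrt N/\|\tilde w_i\|-1|\le C\sqrt{\log N/N}$, and both $\tilde x_i$ and its noise part have norm at most $C\sqrt N$. Hence
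\begin{equation}\label{eq:gauss}
\max_{i\in\cI}\frac1n|x_i^*Dx_i-\tilde x_i^*D\tilde x_i|\le C\sqrt{\log N/N}\le C\sqrt{c_1}\,\bar\eps.
\end{equation}
The variable $\frac1n\tilde x_i^*D\tilde x_i$ is a linear combination of independent standard exponential variables. Its coefficients $\lambda_l$ are the eigenvalues of $\frac1n\Omega_i^{1/2}D\Omega_i^{1/2}$. So $\max_l|\lambda_l|\le C/d$, and its variance is
$$
\sigma_i^2=\sum_l\lambda_l^2\ge\frac1{n^2}\|P\Omega_i^{1/2}D\Omega_i^{1/2}P\|_F^2\ge\frac c{d^2}\|PDP\|_F^2\ge\frac cd.
$$
By the Berry--Esseen theorem, its distribution function is within $C\max_l|\lambda_l|/\sigma_i\le Cd^{-1/2}\le Ck^{-2}$ of that of a Gaussian variable with the same mean and variance. A Gaussian variable of variance $\sigma_i^2$ lies at distance at least $\sigma_i\sqrt{\log k}$ from any given point with probability at least $c(k\log k)^{-1/2}$. Thus
$$
\PP\Big[\Big|\frac1n\tilde x_i^*D\tilde x_i-b_i\Big|\ge\sigma_i\sqrt{\log k}\ \Big|\ D\Big]\ge k^{-2/3}.
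$$
These $k$ events are conditionally independent, so one of them occurs with probability at least $1-\exp(-k^{1/3})$. Since $\sigma_i\sqrt{\log k}\ge c\bar\eps$, the claim follows from \eqref{eq:gauss} when $c_1$ is small.

\emph{Step 3: case i).} Let $\bar q_i$ minimize $|v(\cdot)-a_i|$ on $J$. For $q\in J$, we have $|v(q)-a_i|\ge|v(q)-v(\bar q_i)|\ge c|q-\bar q_i|$. By \eqref{eq:Qcirc}, we can apply \eqref{eq:anti} with $D=Q^\circ$ and $b_i=c_N\omega_i\bar q_i$. With \eqref{eq:weights}, this gives $\max_{i\in\cI}|\hat\omega_i-a_i|\ge c\bar\eps$ w.h.p. Lemma \ref{lem:rigid} then yields $\|\hat C_N-S(a)\|\ge c\ell\bar\eps$.

\emph{Step 4: resampling other impulses.} In case ii), fix a set $\cR$ of $r=\lfloor c_3d\rfloor$ active indices, disjoint from $\cI$, where $c_3\le\eta/2$ is chosen below. Let $y_j'$, $j\in\cI\cup\cR$, be independent copies of the $y_j$. We consider four samples with the same law. Sample $00$ is the original one. In sample $10$ the copies are used on $\cI$, in sample $01$ on $\cR$, and in sample $11$ on both. We show that $D=Q^{\circ,00}-Q^{\circ,01}$ satisfies the hypotheses of Step 2.

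Let $Q_0=W_{(\cI\cup\cR)^c}^{-1}$, and let $X$ be the matrix with columns $x_j/\sqrt n$, $j\in\cR$. By Lemma \ref{lem:spectrum}, w.h.p.\ $Q_0\asymp I_N$ and $\|X\|\le C$. By Woodbury's identity,
$$
\Gamma:=P(Q_0-W_{\cI^c}^{-1})P=PQ_0X(I_r+X^*Q_0X)^{-1}X^*Q_0P.
$$
So $\Gamma$ has rank at most $r$, $\|\Gamma\|\le C$ and $\Gamma\asymp PQ_0XX^*Q_0P$. Let $\Gamma'$ be the same matrix for sample $01$. For $j\in\cR$, Lemma \ref{lem:hw} gives w.h.p.
$$
\frac1nx_j^*Q_0PQ_0x_j\ge\frac1n\tr Q_0PQ_0\Omega_j-C\bar\eps\ge\frac cd\|PQ_0P\|_F^2-C\bar\eps\ge c.
$$
Hence $\tr\Gamma\ge cr$, and $\|\Gamma\|_F^2\ge(\tr\Gamma)^2/r\ge c_4r$.

On the other hand, the $x_j'$ are independent of $Q_0\Gamma Q_0$. The matrix $\frac1n\Omega_j^{1/2}Q_0\Gamma Q_0\Omega_j^{1/2}$ has rank at most $r$ and norm at most $C/d$. Since $r\ge\log N$, the same lemma gives w.h.p.
$$
\tr\Gamma\Gamma'\le\sum_{j\in\cR}\frac1n(x_j')^*Q_0\Gamma Q_0x_j'\le C_4\frac{r^2}d.
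$$
The constants $c_4,C_4$ do not depend on $c_3$. Taking $c_3\le c_4/(4C_4)$, we get
$$
\|\Gamma-\Gamma'\|_F^2\ge\|\Gamma\|_F^2-2\tr\Gamma\Gamma'\ge c_4r/2.
$$
By \eqref{eq:Qcirc}, $\|D\|\le C$ and $\|PDP\|_F\ge\|\Gamma-\Gamma'\|_F-C\bar\eps\sqrt d\ge c\sqrt d$, as required. We apply \eqref{eq:anti} with $b_i=0$, and \eqref{eq:weights} to both samples. As $|v'|\ge c$ on $J$, w.h.p.
\begin{equation}\label{eq:interaction}
\max_{i\in\cI}|\hat\omega_i^{00}-\hat\omega_i^{01}|\ge c\bar\eps.
\end{equation}

\emph{Step 5: case ii).} The mixed difference
$$
\Phi=\hat C_N^{00}-\hat C_N^{01}-\hat C_N^{10}+\hat C_N^{11}
$$
is a linear combination of the matrices $\frac1nyy^*$, where $y$ runs over the $n+k+r\le2n$ independent observations in use. For $i\in\cI$, the coefficient of $\frac1ny_iy_i^*$ is $\hat\omega_i^{00}-\hat\omega_i^{01}$. By \eqref{eq:interaction} and Lemma \ref{lem:rigid}, there is $c_2>0$ such that $\|\Phi\|\ge4c_2\ell\bar\eps$ with probability at least $1-N^{-8}$.

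If $F$ is additive, then $F^{00}-F^{01}-F^{10}+F^{11}=0$. Let $\iota$ be the indicator of the event $\|\hat C_N-F\|<c_2\ell\bar\eps$. If this event occurs in all four samples, then $\|\Phi\|<4c_2\ell\bar\eps$. Hence $\EE[\iota^{00}\iota^{01}\iota^{10}\iota^{11}]\le N^{-8}$.

We finish with the double Cauchy--Schwarz inequality familiar from the counting of four-cycles. Given all the observations with indices outside $\cI$, copies included, $\iota^{00}\iota^{01}$ and $\iota^{10}\iota^{11}$ are i.i.d. Given $(y_j)_{j\notin\cR}$, so are $\iota^{00}$ and $\iota^{01}$. Therefore
$$
N^{-8}\ge\EE[\iota^{00}\iota^{01}\iota^{10}\iota^{11}]\ge\big(\EE[\iota^{00}\iota^{01}]\big)^2\ge(\EE\iota)^4,
$$
and $\EE\iota\le N^{-2}$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{th:lower}: The Extremal Model}]
Let $d=\lceil pN/h\rceil$ and $n_0=\lfloor n/h\rfloor$. Take $B=\ell\Pi$ with $\Pi$ of rank $N-d$, and
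$$
\tau_j=1+(h-1)\,j/n_0\quad(j\le n_0),\qquad\tau_j=1\quad(j>n_0).
$$
The textures lie in $[1,h]$ and have average at most $1+n_0h/n\le2$, so the model is admissible. We have $h/(2p)\le N/d\le h/p\le\ell$ and $N^\eta\le d\le2pN/h_0$. If $h_0\ge2p^2$, every cell \eqref{eq:cells} lies in $(1,h]$ and has length at least $h/(2p^2)$. Since $n_0\ge d/(4p)$, every cell contains at least $n_0/(2p^2)-1\ge d/(16p^3)$ textures. For $h_0$ large, Proposition \ref{prop:lower}-ii) applies with $\min\{\eta,1/(16p^3)\}$ in place of $\eta$. As $1/d\ge h/(2pN)$, the theorem follows.
\end{proof}

When $h\to\infty$, the empirical law of these textures converges to the point mass at $1$. The model then satisfies every hypothesis of \cite{ka} except the boundedness of $\|B_N\|$.

\begin{proof}[{\bf Proof of Theorem \ref{th:impulse}: A Single Impulse}]
The textures are at least $1$ and have average at most $2$, so the model is admissible. Put $\ell=\lambda N$.

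Consider first the auxiliary model with the same $y_2,\dots,y_n$ and with $\tau_1=1$. There, $H\le2$ and all the $\delta_j$ are bounded. Apply Proposition \ref{prop:decouple} and Lemma \ref{lem:spectrum} to it with $\cI=\{1\}$. W.h.p., there is a fixed point $\omega^\circ$ on $\cI^c$ with $\min_j\omega_j^\circ\ge c$, and $\frac1n\sum_{j\ge2}y_jy_j^*\asymp I_N+B$. These facts do not involve $y_1$.

Return to the original model. The map $b\mapsto(v(q_j(b)))_j$ is non-decreasing in each $b_i$. It therefore sends the box $[0,u(0)]\times\prod_{j\ge2}[\omega_j^\circ,u(0)]$ into itself. So $\hat\omega$ exists and lies in this box, and $S_{\cI^c}(\hat\omega)\asymp I_N+B$. Let $Y=\|(I_N-\Pi)w_1\|^2$. By Lemma \ref{lem:hw}, w.h.p.
$$
q_1(\hat\omega)\asymp\frac{\|\Pi y_1\|^2}{N(1+\ell)}+\lambda Y\asymp1+\lambda Y,\qquad\text{so that}\qquad\frac{c_5}{1+\lambda Y}\le\hat\omega_1\le\frac{C_5}{1+\lambda Y}.
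$$
Thus $\hat\omega_1\ge c_5/2$ when $Y\le1$, and $\hat\omega_1\le c_5/4$ when $Y\ge4C_5/(c_5\lambda)$. Both events have probability at least $c$, because $Y$ converges in law to a standard exponential variable. Whatever $a_1$ is, $|\hat\omega_1-a_1|\ge c_5/8$ on one of them.

By Lemma \ref{lem:rigid}, $\|\hat C_N-S(a)\|\ge c\ell$ with probability at least $c$. Moreover, w.h.p.\ $\|\hat C_N\|\le C(1+\ell)+u(0)\|y_1\|^2/n\le C\ell$. On the intersection, $\|S(a)\|\le\|\hat C_N\|+\|\hat C_N-S(a)\|\le C\|\hat C_N-S(a)\|$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{th:iid}: I.i.d.\ Textures}]
Choose $m$ with $\PP[\tau_1<m]<\epsilon_0$. By the law of large numbers, the models are almost surely admissible for large $N$. We apply the previous results conditionally on the textures.

i) All moments of $\tau_1$ of order less than $\mu$ are finite, so $\max_{i\le n}\tau_i\le N^{1/\mu+o(1)}$ almost surely. Hence $H\le N^{\min(\theta,1/\mu)+o(1)}$. Theorem \ref{th:upper} with $t=2\log N$ and the Borel--Cantelli lemma give, almost surely,
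$$
\|\hat C_N-\hat S_N\|^2\le N^{2\theta+\min(\theta,1/\mu)-1+o(1)}.
$$
The condition $\theta<\theta_*$ is equivalent to $2\theta+\min(\theta,1/\mu)<1$.

ii) Since $\theta>\theta_*$, there is $0<\zeta<\min(\theta,1/\mu)$ with $2\theta+\zeta>1$. Take $B=\ell\Pi$ with $\ell=N^\theta$ and $\Pi$ of rank $N-d$, where $d=\lceil N^{1-\zeta}\rceil$. By regular variation, each of the finitely many cells \eqref{eq:cells} has probability $N^{-\mu\zeta+o(1)}$. Put $\eta=(1-\mu\zeta)/2$. By Chernoff's bound, almost surely each cell contains at least $N^\eta$ textures for large $N$. Proposition \ref{prop:lower}-i) and the Borel--Cantelli lemma now give $\|\hat C_N-S(a)\|^2\ge cN^{2\theta+\zeta-1}$ for large $N$, almost surely.
\end{proof}

\appendix
\section{Technical Lemmas}

We collect here the probabilistic tools used above. The first is a form of the Hanson--Wright inequality.

\begin{lemma}\label{lem:hw}
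Let $x$ be a deterministic linear image of $(s_i,w_i)$, or a centred circular Gaussian vector, with covariance matrix $\Omega$. Let $D$ be deterministic and $\tilde D=\Omega^{1/2}D\Omega^{1/2}$. For $t\ge1$,
$$
\|x^*Dx-\tr\tilde D\|_{L^t}\le C\big(\sqrt t\,\|\tilde D\|_F+t\|\tilde D\|\big).
$$
With a larger $C$, the right-hand side also bounds $|x^*Dx-\tr\tilde D|$ with probability at least $1-e^{-t}$.
\end{lemma}

\begin{proof}
We use the following theorem of Adamczak \cite{adamczak}. Let $z$ be a centred real random vector such that $\PP[|\varphi(z)-\EE\varphi(z)|\ge r]\le2e^{-r^2/\sigma^2}$ for all $r>0$ and all convex $1$-Lipschitz $\varphi$. Then, for every matrix $U$,
$$
\PP\big[|z^TUz-\EE z^TUz|\ge r\big]\le2\exp\Big(-c\min\Big\{\frac{r^2}{\sigma^4\|U\|_F^2},\frac r{\sigma^2\|U\|}\Big\}\Big),
$$
with $c$ universal. The standard Gaussian law and the uniform law on the sphere of radius $\sqrt N$ satisfy logarithmic Sobolev inequalities with universal constants, and so does their product \cite[Chapter 5]{ledoux}. Hence $(s_i,w_i)$, whose covariance matrix is the identity, satisfies the hypothesis with a universal $\sigma$. The same is true of a standard Gaussian vector. Separating real and imaginary parts and integrating the tail gives the moment bound. The last claim is Markov's inequality.
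\end{proof}

The next lemma shows that the extreme eigenvalues of $W$ stay of order one, although the $\Omega_i$ are not uniformly bounded.

\begin{lemma}\label{lem:spectrum}
Consider an admissible model with $H\le N$, and a deterministic set $\cI$ with $|\cI|\le\sqrt N$. With probability at least $1-Ce^{-N/H}$, we have $W\preceq CI_N$ and $W_{\cG\setminus(\cI\cup\{j\})}\succeq cI_N$ for all $j$.
\end{lemma}

\begin{proof}
Work in an eigenbasis of $B$, and write $w_i=\sqrt N\tilde w_i/\|\tilde w_i\|$ with $\tilde w_i$ standard Gaussian. Then
$$
[x_1,\dots,x_n]=X^{(1)}+X^{(2)}\,\mathrm{diag}\big(\sqrt N/\|\tilde w_i\|\big),
$$
where each $X^{(k)}$ has independent centred Gaussian entries of variance at most $(\Omega_i)_{ll}$ in position $(l,i)$. The diagonal factor has norm at most $4$ outside an event of probability $n(e/16)^N\le Ce^{-N}$. Lata{\l}a's theorem \cite{latala} states that a matrix with independent centred entries satisfies
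$$
\EE\|X\|\le C\Big[\max_l\Big(\sum_i\EE|X_{li}|^2\Big)^{\frac12}+\max_i\Big(\sum_l\EE|X_{li}|^2\Big)^{\frac12}+\Big(\sum_{l,i}\EE|X_{li}|^4\Big)^{\frac14}\Big].
$$
By \eqref{eq:Omega}, $\sum_i\Omega_i\preceq CnI_N$, $\tr\Omega_i\le Cn$ and $\sum_i\tr\Omega_i^2\le Cn\sum_ih_i\le Cn^2$. Thus $\EE\|X^{(k)}\|\le C\sqrt N$. The norm is a $C\sqrt H$-Lipschitz function of standard Gaussian variables. Gaussian concentration gives $\|W\|\le C_6^2$, for a constant $C_6\ge1$, outside an event of probability $Ce^{-N/H}$.

For the lower bound, we use a standard net argument. Let $\cE=\cG\setminus(\cI\cup\{j\})$, so that $|\cE|\ge(1+c)N$ by \eqref{eq:G}. For a unit vector $z$ and $i\in\cE$, the variable $z^*x_i$ is the sum of independent signal and noise terms. One of them has variance at least $c$, by \eqref{eq:Omega}. A standard complex Gaussian variable and a coordinate of $w_i$ both have density at most $1/\pi$ on $\mathbb{C}$. Hence $z^*x_i$ has density at most $C$, and for $\rho\in(0,1)$
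$$
\PP\big[z^*W_\cE z\le4\rho^2\big]\le C^{|\cE|}\frac{(4\pi\rho^2n)^{|\cE|}}{|\cE|!}\le(C\rho)^{2|\cE|}.
$$
Take a $(\rho/C_6)$-net of the unit sphere with at most $(3C_6/\rho)^{2N}$ points. If $\|W\|\le C_6^2$ and $W_\cE$ has an eigenvalue below $\rho^2$, some point of the net satisfies $z^*W_\cE z\le4\rho^2$. For a small constant $\rho$, this has probability at most $(3C_6/\rho)^{2N}(C\rho)^{2(1+c)N}\le e^{-2N}$. A union bound over $j$ ends the proof.
\end{proof}

The last lemma says that an error in one weight cannot be cancelled by errors in the others. It holds for all coefficients at once, so these may depend on the data. The proof uses the fact that a kernel matrix of high-dimensional vectors is close to a multiple of the identity plus a constant matrix, in the spirit of \cite{ek10}.

\begin{lemma}\label{lem:rigid}
Let $B=\ell\Pi$, where $\ell>0$ and $\Pi$ is an orthogonal projection of rank $N'\ge N/2$. Let $y_1,\dots,y_{n'}$, with $n'\le2n$, be independent observations with arbitrary textures. Then w.h.p.
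$$
\Big\|\frac1n\sum_{j=1}^{n'}a_jy_jy_j^*\Big\|\ge c\,\ell\max_j|a_j|\qquad\text{for all }a\in\mathbb{R}^{n'}.
$$
\end{lemma}

\begin{proof}
The vectors $z_j=\Pi y_j/\|\Pi y_j\|$ are independent and uniform on the unit sphere of the range of $\Pi$. By Lemma \ref{lem:hw}, w.h.p.\ $\|\Pi y_j\|^2\ge(\ell+\tau_j)N'/2$ for all $j$. After compressing by $\Pi$, it suffices to show that w.h.p.\ the matrix $U=\sum_ja_jz_jz_j^*$ satisfies $\max_j|a_j|\le C\|U\|$ for all $a$.

Define the symmetric matrix $\Xi$ by $\Xi_{ii}=0$ and $\Xi_{ij}=|z_i^*z_j|^2-1/N'$ for $i\ne j$. Given $z_i$, the variable $|z_i^*z_j|^2$ has the law $\mathrm{Beta}(1,N'-1)$. So $\|\Xi_{ij}\|_{L^t}\le C_t/N$ for every fixed $t$, and w.h.p.\ $\max_{i,j}|\Xi_{ij}|\le N^{-1/2}$. Given $z_i$ and $z_l$, where $i=l$ is allowed, the products $\Xi_{ij}\Xi_{jl}$, $j\notin\{i,l\}$, are independent. Their $L^t$ norms are at most $C_t/N^2$, and their mean is
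$$
\frac{1+|z_i^*z_l|^2}{N'(N'+1)}-\frac1{(N')^2}=\frac{|z_i^*z_l|^2-1/N'}{N'(N'+1)}.
$$
By the Marcinkiewicz--Zygmund inequality, $(\Xi^2)_{il}$ differs from its conditional mean by at most $C_tN^{-3/2}$ in $L^t$, hence w.h.p.\ by at most $N^{-4/3}$. So w.h.p.
$$
(\Xi^2)_{ii}\le C/N,\qquad|(\Xi^2)_{il}|\le CN^{-4/3}\quad(i\ne l).
$$
Summing over a row gives $\|\Xi\|^2\le CN^{-1/3}$.

Now let $b_i=z_i^*Uz_i-\frac1{N'}\tr U$. Then $|b_i|\le2\|U\|$ and $b=(1-1/N')a+\Xi a$. As $\|\Xi\|\to0$, we get $\|a\|\le2\|b\|\le4\sqrt{n'}\,\|U\|$. Finally, by the Cauchy--Schwarz inequality,
$$
(1-1/N')|a_i|\le|b_i|+\sqrt{(\Xi^2)_{ii}}\,\|a\|\le C\|U\|.
$$
This proves the lemma.
\end{proof}

\end{document}
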